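# Fitness Intervals: A Sharp Invasion Criterion for Competitive Bivirus SIS Spread over Regular Undirected Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an endemic virus can be dislodged by introducing its competitor at a few nodes of a large network. The setting is the deterministic bivirus susceptible-infected-susceptible (SIS) model with pairwise and three-body interactions, on regular undirected hypergraphs, with node-independent rates. To each virus we attach an explicit interval that depends only on its own rates. Suppose the resident is above its single-virus Maxwell threshold. If the invader's interval lies strictly below the resident's, then on every such network a seed appreciably affects at most a constant times as many nodes as it contains. If the top of the invader's interval exceeds the bottom of the resident's, then a seed of fixed size eliminates the resident on suitable rings of every large size, where the two viruses have different contact ranges. Without higher-order interactions the intervals are points, and the criterion compares reproduction numbers. With them, a strictly weaker virus can take over. We show by example that it can do so even when both viruses use the same hypergraph.

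## I. Introduction

The theory of competing epidemics rests on a comparison of reproduction numbers. When two SIS viruses spread by pairwise contact over the same connected network, with node-independent rates, the one with the smaller reproduction number dies out, however large its head start [1], [2]. Whether a newcomer can invade is settled by linearizing at the resident's equilibrium.

Higher-order interactions (HOI) change this. A single virus that spreads through groups can be bistable [3], [4]. Cui et al. [5] formulated the bivirus model on a hypergraph and showed that it is monotone. Gracy, Anderson, Ye and Uribe [6] then found a tristable regime, in which the disease-free equilibrium (DFE) and a boundary equilibrium of each virus are all locally exponentially stable.

Local stability concerns perturbations that are small at every node. A new product or opinion often arrives differently: it is common in a few communities and absent elsewhere. On a large network such a seed is a negligible part of the population, but linearization says nothing about it. The results of [5], [6] therefore leave open which of the three stable states survive a small seed, and what should replace the comparison of reproduction numbers.

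We answer these questions over the class of regular undirected hypergraphs with node-independent rates. As in [5], [6], the two viruses may use different hypergraphs. The contributions are the following.

i) Each virus has an explicit *fitness interval* $[E_k^-,E_k^+]$. Let virus 2 be endemic and above its Maxwell threshold (Section II-C). If $E_1^+<E_2^-$, the number of nodes that a seed affects is bounded in proportion to its size, uniformly over the class. If $E_1^+>E_2^-$, a seed of fixed size replaces virus 2 by virus 1 on suitable arbitrarily large rings; see Theorem 1.

ii) Above the Maxwell threshold, the interval has positive length exactly when the virus has HOI; see Proposition 1. There is consequently an open set of rates for which each virus can displace the other. When HOI are present and neither virus is exactly at its Maxwell threshold, at most one of the three equilibria withstands small seeds on all networks in the class; see Corollary 1.

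iii) For an explicit choice of rates, a strictly weaker virus eliminates a stronger one, starting from five nodes, on arbitrarily large hypergraphs that the two viruses share; see Theorem 2.

The closest earlier results come from other fields. Morris [7] found the sharp limit, over all undirected networks, on contagion from a finite set in a binary coordination game. In coding theory, threshold saturation [8], [9] says that a scalar recursion coupled along a chain selects the global minimum of a potential. These ideas cover a single virus, and we claim no novelty for the mechanism behind Lemma 3 and Proposition 2.

For two competitors there is no evident potential. For the Lotka–Volterra competition–diffusion system on the line, Alzahrani, Davidson and Dodds [10] determined the direction of invasion when one species diffuses much faster. They conjectured that there are three parameter zones, with dispersal deciding the outcome only in the middle one. Ma, Xiao and Zhou [11] recently showed that the zero-speed threshold moves monotonically between its extreme values as the diffusion ratio varies. Those results concern one geometry with one free parameter.

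Our rings use the separation of scales of [10]. The main new step is the converse, which shows that no pair of regular undirected hypergraphs does better. It combines a product construction with a majorization argument. We also borrow the ironing of a nonmonotone function from [12] and a recursion from [13].

**Notation.** We write $\wedge$ and $\vee$ for the entrywise minimum and maximum. For states, $(x,y)\preceq(x',y')$ means $x\le x'$ and $y\ge y'$ entrywise, and $(x,y)\sqcup(x',y')=(x\vee x',y\wedge y')$. A pair of scalars also denotes the state that takes this value at every node; such a state is called *uniform*. For $z\in[0,1)$ and $F\ge0$, put
$$L(z)=-\ln(1-z)-z,\qquad u(F)=\frac{F}{1+F},\qquad K(F)=F-\ln(1+F).$$
Thus $L'(z)=z/(1-z)$ and $K'=u$. We write $dL$ for $L'(z)\,dz$.

## II. Problem Formulation

### A. Model

There are $n$ population nodes. Let $x_i$ and $y_i$ be the fractions of node $i$ infected with virus 1 and virus 2, and let $s_i=1-x_i-y_i$. With infection rates measured in units of the healing rates, the model of [5], [6] is
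$$\dot x_i=\delta^1\big(-x_i+s_iF_i(x)\big),\qquad \dot y_i=\delta^2\big(-y_i+s_iG_i(y)\big),\tag{1}$$
where
$$F_i(x)=\beta_1^1\sum_j a^1_{ij}x_j+\beta_2^1\sum_{j,l}b^1_{ijl}x_jx_l,\qquad G_i(y)=\beta_1^2\sum_j a^2_{ij}y_j+\beta_2^2\sum_{j,l}b^2_{ijl}y_jy_l .$$
The following assumptions hold throughout.

**Assumption 1.** For $k=1,2$, we have $\delta^k>0$, $\beta_1^k>0$ and $\beta_2^k\ge0$.

**Assumption 2.** The weights $a^k_{ij}$ and $b^k_{ijl}$ are nonnegative and invariant under permutations of their lower indices (*undirected*). They satisfy $\sum_ja^k_{ij}=\sum_{j,l}b^k_{ijl}=1$ for every $i$ (*regular*).

A *network* is a choice of $n$ and of weights satisfying Assumption 2. Indices may repeat, as in [6]. Irreducibility is not required, although the networks on which we exhibit displacement have it.

The set $\mathcal D=\{x\ge0,\ y\ge0,\ x+y\le\mathbf 1\}$ is invariant, and the flow on it preserves $\preceq$ [5]. We use two standard facts about such systems [14, Ch. 3].

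- The order is also preserved when the states of some nodes are treated as ordered inputs.
- A trajectory that starts with $\dot x\ge0$ and $\dot y\le0$ is $\preceq$-nondecreasing and converges to an equilibrium.

Put
$$f_k(z)=\beta_1^kz+\beta_2^kz^2,\qquad P_k(z)=\int_0^zf_k,\qquad r_k(z)=(1-z)(\beta_1^k+\beta_2^kz),$$
so that $dP_k=r_k\,dL$. Let $\bar x$ and $\bar y$ be the largest roots in $(0,1)$ of $r_1=1$ and $r_2=1$, when they exist. On every network, the uniform states $(0,0)$, $(\bar x,0)$ and $(0,\bar y)$ are equilibria.

### B. Problem Statements

Fix the rates, and let $e$ and $e'$ be two different equilibria among these three. A trajectory is *seeded at $S$* if it starts in $\mathcal D$ and agrees initially with $e$ outside the set of nodes $S$.

We call $e$ **uninvadable** if for every $\eta>0$ there is a constant $C$ with the following property. On every network, along every trajectory seeded at any set $S$, at most $C|S|$ nodes ever differ from $e$ by more than $\eta$.

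We say that $e'$ **displaces** $e$ if there is an $N$ with the following property. For every large $n$ there is a network on $n$ nodes on which the trajectory that starts at $e'$ on some $N$ nodes, and at $e$ elsewhere, converges to $e'$.

An uninvadable equilibrium cannot be displaced. We address three questions.

i) For which rates is a boundary equilibrium uninvadable?

ii) Can several of the three equilibria be uninvadable at once?

iii) Can a virus with smaller infection rates take over from a small seed, even on a shared hypergraph?

### C. Preliminary Lemmas

The *Maxwell number* of virus $k$ is
$$M_k=\sup_{0<z<1}P_k(z)/L(z)\ \ge\ \beta_1^k .$$
The virus is above its *Maxwell threshold* if $M_k>1$.

The ratio $P_k/L$ is the $dL$-average of $r_k$ over $[0,z]$, and its derivative has the sign of $r_k-P_k/L$. If $\beta_2^k\le\beta_1^k$, then $r_k$ decreases, and we put $m_k=0$. Otherwise $r_k$ first increases and then decreases. Every critical point of $P_k/L$ then lies where $r_k'<0$, so it is a strict local maximum. Hence there is exactly one, which we call $m_k$.

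In both cases $r_k(m_k)=M_k$, $P_k(m_k)=M_kL(m_k)$, and $r_k$ decreases strictly on $[m_k,1]$. The *ironed* function
$$\hat r_k(z)=r_k(z\vee m_k)$$
is therefore continuous and nonincreasing, with maximum $M_k$. If $M_k>1$, the largest root of $r_k=1$ exists, exceeds $m_k$, and is the unique maximizer of $P_k-L$ on $[0,1)$.

**Lemma 1.** *On any network, let*
$$\mathcal P(x)=\tfrac12\beta_1^1\sum_{i,j}a^1_{ij}x_ix_j+\tfrac13\beta_2^1\sum_{i,j,l}b^1_{ijl}x_ix_jx_l .$$
*On $[0,1]^n$ we have $\partial\mathcal P/\partial x_i=F_i\in[0,f_1(1)]$ and $0\le\mathcal P(x)\le\sum_iP_1(x_i)$, with equality on the right for uniform $x$. The analogous function $\mathcal Q(y)$ for virus 2 has the analogous properties.*

*Proof:* The gradient formula follows from symmetry. The upper bound follows from regularity together with $2x_ix_j\le x_i^2+x_j^2$ and $3x_ix_jx_l\le x_i^3+x_j^3+x_l^3$. □

The *product* of two networks has nodes $(i,i')$ and weights $a^k_{ij}a'^k_{i'j'}$ and $b^k_{ijl}b'^k_{i'j'l'}$.

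**Lemma 2.** *The product is a network. A state that depends on only one coordinate evolves as it does on the corresponding factor.*

*Proof:* Symmetry and regularity pass to the product. Summing over the indices of the other factor gives the second claim. □

**Lemma 3.** *Let $c=\bar y$ if $M_2>1$, and $c=0$ if $M_2<1$. For every $\eta>0$ there is a $C$ such that, on any network, if $y_i(0)\le c$ outside $S$, then at most $C|S|$ nodes ever have $y_i>c+\eta$. The same holds for virus 1.*

*Proof:* By comparison, it suffices to treat $x\equiv0$, with $y_i$ held at $1$ on $S$ and started at $c$ elsewhere. This trajectory increases to a limit $y^\infty$, so $G_i\ge L'(y_i)$ along it for $i\notin S$. By Lemma 1,
$$\sum_iP_2(y_i^\infty)-nP_2(c)\ \ge\ \sum_{i\notin S}\int G_i\,dy_i\ \ge\ \sum_{i\notin S}\big(L(y_i^\infty)-L(c)\big).$$
Hence $\sum_{i\notin S}[(P_2-L)(c)-(P_2-L)(y_i^\infty)]\le P_2(1)|S|$. The claim follows because $c$ is the unique maximizer of $P_2-L$. □

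## III. Fitness intervals and invasion of a boundary equilibrium

This section answers question i). Define
$$E_k^+=\max_{0\le z<1}\big(P_k(z)-L(z)\big),\qquad E_k^-=\int_{\{\hat r_k>1\}}\big(\hat r_k(z)-1-\ln\hat r_k(z)\big)\,dz .\tag{2}$$
Both numbers vanish if $M_k\le1$, and both are positive if $M_k>1$. We call $[E_k^-,E_k^+]$ the *fitness interval* of virus $k$.

**Proposition 1.** *Suppose $M_k>1$. Then $E_k^-\le E_k^+$, with equality if and only if $\beta_2^k=0$. In that case both equal $\tfrac12(R-R^{-1})-\ln R$, where $R=\beta_1^k$.*

*Proof:* Drop the index $k$, and let $\bar z$ be the largest root of $r=1$. Put $\psi=\hat r-1$ and $\sigma=\hat r/(1-z)$. Since $P(m)=ML(m)$,
$$E^+=\int_0^{\bar z}\psi\,dL,\qquad E^-=\int_0^{\bar z}K(\psi)\,dz.$$
Using $d\psi=(1-z)\,d\sigma-\sigma\,dz$, we obtain
$$d\big(zK(\psi)\big)=K(\psi)\,dz-\psi\,dL+z(1-z)u(\psi)\,d\sigma .$$
The function $zK(\psi)$ vanishes at $0$ and at $\bar z$, so
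$$E^+-E^-=\int_0^{\bar z}z(1-z)u(\psi)\,d\sigma .$$
Now $\sigma=M/(1-z)$ on $[0,m]$, and $\sigma=\beta_1+\beta_2z$ on $[m,1)$. Thus $\sigma$ is strictly increasing if $\beta_2>0$ and constant if $\beta_2=0$. In the latter case $\bar z=1-1/R$, which gives the stated value. □

The main result is the following.

**Theorem 1.** *Consider system (1) under Assumptions 1 and 2, and suppose $M_2>1$.*

*i) If $E_1^+<E_2^-$, then $(0,\bar y)$ is uninvadable.*

*ii) If $E_1^+>E_2^-$, then $(\bar x,0)$ displaces $(0,\bar y)$. The networks can be taken to be rotation-invariant rings on which each virus has a contact range independent of $n$, and the seed to be a block of consecutive nodes.*

*Proof:* See the Appendix. □

Thus a virus attacks with the upper end of its interval and defends with the lower end. The healing rates enter only through the normalization of the infection rates. Without HOI, the common endpoint increases with $R$, and Theorem 1 reduces to the comparison of reproduction numbers.

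**Remark 1.** The ironing in (2) has a simple interpretation. A pressure $F$ from virus 1 acts on the equilibria of virus 2 as if its healing rate were multiplied by $1+F$. As $F$ grows, virus 2 retreats along the curve $r_2(y)=1+F$. Once $1+F$ exceeds $M_2$, a travelling front can remove it altogether, although it may still be locally stable. Statement i) shows that no network offers virus 1 a cheaper route.

## IV. The healthy state and the loss of tristability

We turn to question ii), beginning with the DFE.

**Proposition 2.** *Under Assumptions 1 and 2, the following statements hold, also with the viruses interchanged.*

*i) If $M_1<1$ and $M_2<1$, the DFE is uninvadable.*

*ii) If $M_1>1$, then $(\bar x,0)$ displaces the DFE.*

*iii) If $M_2<1$ and $\bar y$ exists, the DFE displaces $(0,\bar y)$.*

*Proof of statement i):* Apply Lemma 3 to each virus.

*Proof of statement ii):* The dynamics with $y=0$ do not involve the rates of virus 2. We may therefore take $\beta_2^2=0$, with $\beta_1^2>1$ so close to $1$ that $E_2^-<E_1^+$. Apply Theorem 1 ii), and then delete virus 2 from the initial state. The new state lies between the old one and $(\bar x,0)$, so its trajectory also converges to $(\bar x,0)$.

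*Proof of statement iii):* See the end of the Appendix. □

**Corollary 1.** *Under Assumptions 1 and 2, suppose $M_1\ne1$, $M_2\ne1$ and $\beta_2^1+\beta_2^2>0$.*

*i) At most one of $(0,0)$, $(\bar x,0)$ and $(0,\bar y)$ is uninvadable.*

*ii) If $E_1^+>E_2^-$ and $E_2^+>E_1^-$, none of them is. For every large $n$ there is then a single network on $n^2$ nodes on which each virus eliminates the other from a seed of $O(n)$ nodes.*

*Proof:* By Proposition 2, if the DFE is uninvadable then $M_1,M_2<1$, and it displaces the other two equilibria. If both boundary equilibria are uninvadable, then $M_1,M_2>1$. Theorem 1 and Proposition 1 then give
$$E_1^+\le E_2^-\le E_2^+\le E_1^-\le E_1^+,$$
which forces $\beta_2^1=\beta_2^2=0$. This proves i).

In ii) we have $M_1,M_2>1$, so Theorem 1 ii) and Proposition 2 ii) displace all three equilibria. For the last claim, take the product of the two rings and use Lemma 2. □

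By Proposition 1, statement ii) applies to any two identical viruses that have HOI and are above the Maxwell threshold. It also applies to all sufficiently small perturbations of their rates.

## V. Displacement on a shared hypergraph

On the rings of Theorem 1, the invader has a longer contact range than the resident. We now show that a weaker virus can win without any such advantage, which answers question iii). The constants are chosen for ease of checking.

**Theorem 2.** *Let $\delta^1=\delta^2$, $(\beta_1^2,\beta_2^2)=(1,10^6)$ and $(\beta_1^1,\beta_2^1)=0.99\,(\beta_1^2,\beta_2^2)$. For every $N\ge2$ there is a network on $5N+1$ nodes, with $a^1=a^2$ irreducible and $b^1=b^2$, on which the trajectory that starts at $(1,0)$ on five suitable nodes and at $(0,\bar y)$ elsewhere converges to $(\bar x,0)$.*

*Proof:* Take layers $V_0,\dots,V_{N-1}$ of five nodes each, and a layer $V_N$ of one node. The nonzero three-body weights are:

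- $b_{ijl}=1/(25|V_{\ell+1}|)$ if two indices lie in $V_\ell$ and the third lies in $V_{\ell+1}$;
- $b_{ijl}=2/125$ if all three lie in $V_\ell$, for $1\le\ell<N$;
- $b_{ijl}=3/125$ if all three lie in $V_0$.

Put $a_{ij}=\sum_lb_{ijl}$. Assumption 2 holds. States that are constant on layers remain so, and we index them by layer.

Consider the state with $x_0=0.995$ and $s_0=2\cdot10^{-6}$, and with value $(0,1)$ on every other layer. There $F_0\ge5.8\cdot10^5$ and $G_0\le2016$, so $\dot x\ge0$ and $\dot y\le0$. Its trajectory increases to an equilibrium with $x_0\ge0.995$. The trajectory in the theorem lies between this one and the uniform trajectory from $(1,0)$, which tends to $(\bar x,0)$. It remains to show that the equilibrium is $(\bar x,0)$.

At this equilibrium, fix a node $i$ in layer $\ell$, and put
$$p=x_\ell,\qquad q=1-p,\qquad U=\sum_{j,l}b_{ijl}x_jx_l,\qquad U'=\sum_{j,l}b_{ijl}(1-x_j)(1-x_l).$$
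Then $U+U'\le1$. The equilibrium equations give $qF_i=p(1+G_i)$, so $0.99\cdot10^6\,qU\le p(2+10^6U')$. It follows that
$$p\ge0.95\,U,\qquad qU-pU'\le0.01\,q+2\cdot10^{-6}.\tag{3}$$

Let $1\le\ell<N$, and suppose $p_-:=x_{\ell-1}\ge0.995$. Write $p_+=x_{\ell+1}$. Then
$$5U=p_-^2+2p^2+2pp_+,\qquad 5U'=(1-p_-)^2+2q^2+2q(1-p_+),$$
and hence
$$5(qU-pU')=q\big[(1-2p)^2+4pp_+-(1-p_-^2)\big]-p(1-p_-)^2 .$$
The first inequality of (3), applied in layer $\ell+1$, gives $p_+\ge0.19p^2$. Put $d=1-2p$. Since $p^3\ge\frac34p-\frac14$,
$$(1-2p)^2+0.76p^3\ge d^2-0.285d+0.095\ge0.074 .$$
The second inequality of (3) now yields $0.064q-2.5\cdot10^{-5}\le0.05q+10^{-5}$, so $q<0.005$. In the last layer $U=p_-^2$ and $U'=(1-p_-)^2$, and (3) again gives $q<0.005$. By induction, $x_i\ge0.995$ at every node.

At a node where $y_i$ is largest, $y_i\le G_i/F_i\le f_2(y_i)/f_1(0.995)\le0.01y_i$. Hence $y=0$. The equations at nodes where $x_i$ is largest and smallest give $r_1(\max_ix_i)\ge1\ge r_1(\min_ix_i)$. Since $r_1$ decreases strictly on $[\frac12,1]$, we conclude that $x_i=\bar x$ for all $i$. □

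## VI. Numerical Examples

In these examples virus 1 has $\lambda$ times the infection rates of virus 2. The numbers are rounded evaluations of (2).

*Example 1:* Let $(\beta_1^2,\beta_2^2)=(0.2,5)$. Then $\bar y\approx0.745$, $m_2\approx0.620$ and $M_2\approx1.253$. The fitness interval of virus 2 is about $[0.018,0.123]$. For $0.74<\lambda<5$ all three equilibria are locally exponentially stable on every network, so linearization detects no change in this range. The response to seeds changes twice.

| Range of $\lambda$ | Response to seeds |
|---|---|
| $\lambda<0.84$ | $(0,\bar y)$ is uninvadable |
| $0.84<\lambda<1.36$ | each virus displaces the other |
| $\lambda>1.36$ | $(\bar x,0)$ is uninvadable |

*Example 2:* Fix $\beta_1^2$ and let $\beta=\beta_2^2\to\infty$. Then $m_2$ tends to the root $m\approx0.645$ of $m^2=3(1-m)L(m)$. Moreover
$$\frac{E_1^+}{\beta}\to\frac\lambda3,\qquad \frac{E_2^-}{\beta}\to m^2(1-m)+\int_m^1z(1-z)\,dz .$$
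The critical value of $\lambda$ in Theorem 1 therefore tends to
$$\tfrac12+\tfrac32m^2-2m^3\approx0.587 .$$
For large $\beta$, an invader with 59% of the resident's rates displaces it. An invader with 58% affects only $O(|S|)$ nodes, on any network.

## VII. Conclusion

For the bivirus SIS model on regular undirected hypergraphs, with node-independent rates, the worst-case response to a localized seed is decided by two Maxwell numbers and two intervals, each computed from the rates of one virus. HOI open a gap between a virus's ability to invade and its ability to resist invasion. That gap allows a weaker virus to take over.

Several questions remain. We have not treated the equality cases $M_k=1$ and $E_1^+=E_2^-$, or irregular networks. The proof of Theorem 1 i) gives no explicit value for $C$. When the two viruses must share a hypergraph, Theorem 1 i) still applies, but we have not determined the exact threshold for that smaller class.

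## References

[1] B. A. Prakash, A. Beutel, R. Rosenfeld and C. Faloutsos, "Winner takes all: competing viruses or ideas on fair-play networks," *Proc. WWW*, 2012.

[2] M. Ye, B. D. O. Anderson and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," arXiv:2111.07507.

[3] I. Iacopini, G. Petri, A. Barrat and V. Latora, "Simplicial models of social contagion," *Nature Communications*, 2019.

[4] P. Cisneros-Velarde and F. Bullo, "Multi-group SIS epidemics with simplicial and higher-order interactions," arXiv:2005.11404.

[5] S. Cui, F. Liu, H. Jardón-Kojakhmetov and M. Cao, "General SIS diffusion process with indirect spreading pathways on a hypergraph," arXiv:2306.00619.

[6] S. Gracy, B. D. O. Anderson, M. Ye and C. A. Uribe, "Competitive networked bivirus SIS spread over hypergraphs," arXiv:2309.14230.

[7] S. Morris, "Contagion," *Review of Economic Studies*, 2000.

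[8] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Information Theory*, 2011.

[9] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," arXiv:1309.7910.

[10] E. O. Alzahrani, F. A. Davidson and N. Dodds, "Travelling waves in near-degenerate bistable competition models," *Math. Model. Nat. Phenom.*, 2010; and "Reversing invasion in bistable systems," *J. Math. Biol.*, 2012.

[11] S. Ma, D. Xiao and M. Zhou, "Propagation direction of bistable traveling fronts in the Lotka–Volterra competition–diffusion system," arXiv:2608.20795.

[12] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[13] H. F. Weinberger, "Long-time behavior of a class of biological models," *SIAM J. Math. Anal.*, 1982.

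[14] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

## Appendix

Write $f=f_1$, $g=f_2$, $P=P_1$ and $Q=P_2$. The symbols $r,\hat r,m,M$ refer to virus 2, and $\psi=\hat r-1$. In parts A–C we have $M>1$, so $\psi>0$ on $[0,\bar y)$ and $\psi(\bar y)=0$.

### A. The resistance of the resident

Put $h(y)=(1-y)u(\psi(y))$. On $[0,\bar y]$ this function is continuous and piecewise smooth, and it decreases strictly from $x^\dagger=1-1/M$ to $0$. For $x+y<1$,
$$\frac{x}{1-x-y}-\psi(y)\quad\text{has the sign of}\quad x-h(y).\tag{4}$$
Define
$$\Phi(x)=\begin{cases}\psi(h^{-1}(x)),&0\le x\le x^\dagger,\\ L'(x),&x^\dagger\le x<1,\end{cases}\qquad\Psi(x)=\int_0^x\Phi .$$
The function $\Phi$ is continuous and nondecreasing. By (4), it equals $x/(1-x-h^{-1}(x))$ on $[0,x^\dagger]$, so $\Phi\ge L'$. Also define
$$W(x,y)=(1-y)L\Big(\frac{x}{1-y}\Big),\qquad\Lambda(x,y)=W(x,y)+\int_y^{\bar y}K(\psi)\,dz .$$

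**Lemma 4.**

*a) For $x\ge0$ and $0\le y\le\bar y$ with $x+y<1$,*
$$\Lambda(x,y)\ge\Psi(x),\qquad \min\Big\{\frac{x}{1-x-y},\ \psi(y)\Big\}\le\Phi(x).$$
*Moreover $\Psi(x)=L(x)+E_2^-$ for $x\ge x^\dagger$.*

*b) If $E_1^+<E_2^-$, then $P<\Psi$ on $(0,1)$.*

*c) If $E_1^+>E_2^-$, then $\bar x>x^\dagger$, and $\bar x$ is the unique maximizer of $P-\Psi$.*

*Proof:* With $s=1-x-y$, differentiation gives $\Lambda_x=x/s$ and $\Lambda_y=K(x/s)-K(\psi(y))$. By (4), $\Lambda(x,\cdot)$ is minimized at $h^{-1}(x)$ if $x\le x^\dagger$, and at $0$ otherwise. Along this curve of minimizers $d\Lambda=\Phi\,dx$, and $\Lambda(0,\bar y)=0$. So the minimum is $\Psi(x)$. Also $\Lambda(x,0)=L(x)+E_2^-$.

If $x\ge h(y)$, then $\psi(y)=\Phi(h(y))\le\Phi(x)$. If $x<h(y)$, then $y<h^{-1}(x)$, and so $x/s\le\Phi(x)$. This proves a).

For $x=h(y)>0$ we have $\Phi(x)/x=\hat r(y)/(1-y)$. This is nondecreasing in $y$ by the proof of Proposition 1, and hence nonincreasing in $x$. So $(f-\Phi)/x$ is nondecreasing on $(0,x^\dagger]$. Consequently, for $x\in(0,x^\dagger]$,
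$$(P-\Psi)(x)\ge0\ \Longrightarrow\ (P-\Psi)(x^\dagger)\ge(P-\Psi)(x),\tag{5}$$
and $(P-\Psi)(x)>0$ implies $f(x)>\Phi(x)$. On $[x^\dagger,1)$ we have $P-\Psi=P-L-E_2^-\le E_1^+-E_2^-$. Together with (5), this proves b).

In case c), part a) gives $(P-\Psi)(\bar x)\ge E_1^+-E_2^->0$. If $\bar x\le x^\dagger$, then $f(\bar x)>\Phi(\bar x)\ge L'(\bar x)$, which contradicts $r_1(\bar x)=1$. Thus $\bar x>x^\dagger$. Uniqueness follows from (5), because $\bar x$ is the unique maximizer of $P-L$. □

### B. Proof of Theorem 1, statement i)

A *seeded network* is a network together with a nonempty set of nodes $S$. Its *pinned trajectory* is held at $(1,0)$ on $S$; elsewhere it starts at $(0,\bar y)$ and obeys (1). This trajectory is $\preceq$-nondecreasing, increases with $S$, and dominates every trajectory seeded at $S$. Call its limit $(x^\infty,y^\infty)$.

Let $x^*$ be the supremum of those $c\in[0,1]$ for which $\#\{i:x_i^\infty\ge c\}/|S|$ is unbounded over all seeded networks. Let $y^*$ be the infimum of those $c\in[0,\bar y]$ for which $\#\{i:y_i^\infty\le c\}/|S|$ is unbounded. Lemma 3 controls upward deviations of $y$, so it suffices to prove $(x^*,y^*)=(0,\bar y)$.

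**Step 1: Products make the final state almost uniform.** Fix $\eta,\varepsilon\in(0,1)$. Choose a seeded network in which a fraction $\theta>0$ of the nodes have $x_i^\infty\ge x^*-\eta$, and the seeds form a fraction at most $\varepsilon\theta$. Take the product of $\lceil\theta^{-1}\ln(1/\eta)\rceil$ copies, and declare a node a seed if any of its coordinates is one.

The seed fraction of the product is at most $\varepsilon(1+\ln(1/\eta))$. By Lemma 2 and monotonicity in $S$, its pinned trajectory dominates the lift of the pinned trajectory of each factor. Hence all but a fraction $\eta$ of its nodes have $x_i^\infty\ge x^*-\eta$.

Do the same for the condition $y_i^\infty\le y^*+\eta$, and take the product of the two results. By the definitions of $x^*$ and $y^*$, the fraction of nodes with $x_i^\infty>x^*+\eta$ or $y_i^\infty<y^*-\eta$ is at most $C(\eta)$ times the seed fraction. Letting $\varepsilon\to0$ and then $\eta\to0$, we obtain a sequence of seeded networks with
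$$\frac{|S|}n\to0,\qquad\frac1n\sum_i\big(|x_i^\infty-x^*|+|y_i^\infty-y^*|\big)\to0.\tag{6}$$

**Step 2: One inequality for each virus.** Consider a pinned trajectory and a node $i\notin S$. From $\dot x_i\ge0$ we get $x_i\le(1-y_i)u(F_i)$, and hence $s_i\ge(1-y_i)/(1+F_i)$. From $\dot y_i\le0$ we then get
$$G_i\le(1+F_i)L'(y_i).\tag{7}$$

For $z\in[0,\bar y]$, let $\varphi_i(z)$ be the value of $F_i$ when $y_i$ first reaches $z$, or the limit $F_i^\infty$ if it never does. Since $F_i$ is nondecreasing in time, $\varphi_i$ is nonincreasing. Its values lie in $[0,f(1)]$.

Fix $c\le\bar y$, and integrate the time derivative of $\mathcal Q(y\wedge c)$. We have $G_i(y\wedge c)\le G_i(y)$, so (7) and Lemma 1 give
$$\sum_{i\notin S}\int_{y_i^\infty\wedge c}^{c}(1+\varphi_i)\,dL\ \ge\ \mathcal Q(y(0)\wedge c)-\mathcal Q(y^\infty\wedge c)\ \ge\ nQ(c)-g(1)|S|-\sum_iQ(y_i^\infty\wedge c).\tag{8}$$

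For virus 1, integrate by parts twice, using $x_i(0)=0$ and $x_i\,dF_i\le(1-y_i)\,dK(F_i)$:
$$\int F_i\,dx_i\ \ge\ F_i^\infty x_i^\infty-\int(1-y_i)\,dK(F_i)\ \ge\ F_i^\infty x_i^\infty-(1-y_i^\infty)K(F_i^\infty)+\int_{y_i^\infty}^{\bar y}K(\varphi_i)\,dz .$$
At the limit, $x_i^\infty=(1-y_i^\infty)u(F_i^\infty)$. The identity $Fu(F)-K(F)=L(u(F))$ shows that the first two terms on the right add up to $W(x_i^\infty,y_i^\infty)$. Summing over $i\notin S$ and using Lemma 1,
$$\sum_iP(x_i^\infty)\ \ge\ \sum_{i\notin S}\Big[W(x_i^\infty,y_i^\infty)+\int_{y_i^\infty}^{\bar y}K(\varphi_i)\,dz\Big].\tag{9}$$

Now pass to the limit along (6). By Helly's selection theorem, the averages of $\varphi_i$ over $i\notin S$ converge pointwise, along a subsequence, to a nonincreasing function $\varphi$. All the integrands are uniformly bounded. The final states outside $S$ lie in the compact set
$$\{0\le y\le\bar y,\ \ 0\le x\le(1-y)u(f(1))\},$$
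on which $x+y<1$ and $W$ is continuous. Hence $(x^*,y^*)$ lies there too. Divide (8) and (9) by $n$, and apply Jensen's inequality to the convex function $K$. We obtain
$$\int_{y^*}^c(1+\varphi-r)\,dL\ge0\qquad(y^*\le c\le\bar y),\tag{10}$$
$$P(x^*)\ge W(x^*,y^*)+\int_{y^*}^{\bar y}K(\varphi)\,dz.\tag{11}$$

**Step 3: Ironing.** We claim that
$$\int_{y^*}^c(\varphi-\psi)\,dL\ge0\qquad(y^*\le c\le\bar y).\tag{12}$$
If $y^*\ge m$, this is (10). Suppose $y^*<m$. Then
$$\int_{y^*}^m(r-\hat r)\,dL=ML(y^*)-Q(y^*)\ge0,$$
so (10) gives (12) for $c\ge m$. On $[y^*,m]$ the function $\psi$ is constant, so $\varphi-\psi$ is nonincreasing. Its integral over $[y^*,m]$ is nonnegative, and therefore so is its integral over every initial segment. This proves (12).

The weight $\omega=u(\psi)/L'$ is nonnegative and nonincreasing on $(y^*,\bar y)$. Its superlevel sets are thus initial segments of that interval. By the convexity of $K$ and by (12),
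$$\int_{y^*}^{\bar y}\big(K(\varphi)-K(\psi)\big)dz\ \ge\ \int_{y^*}^{\bar y}\omega\,(\varphi-\psi)\,dL=\int_0^\infty\!\!\int_{\{\omega>t\}}(\varphi-\psi)\,dL\,dt\ \ge\ 0 .$$
Fubini's theorem applies because $\omega\,dL=u(\psi)\,dz$ is a finite measure.

Now (11) and Lemma 4 a) give $P(x^*)\ge\Lambda(x^*,y^*)\ge\Psi(x^*)$. By Lemma 4 b), $x^*=0$. Then $\int_{y^*}^{\bar y}K(\psi)\,dz=\Lambda(0,y^*)\le0$, so $y^*=\bar y$. □

### C. Proof of Theorem 1, statement ii)

We use the windows of [8], [9]. On $\mathbb Z$, or on a long ring $\mathbb Z_n$, give virus $k$ a range $w_k$, with $w_1\ge w_2$. Let $a^k_{ij}$ be $w_k^{-2}$ times the number of windows of $w_k$ consecutive nodes that contain $i$ and $j$. Let $b^k_{ijl}$ be $w_k^{-3}$ times the number that contain $i$, $j$ and $l$. Assumption 2 holds, and
$$F_i(x)=\frac1{w_1}\sum_{p=i-w_1+1}^{i}f(v_p),\qquad v_p=\frac1{w_1}\sum_{j=p}^{p+w_1-1}x_j,\tag{13}$$
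with a similar formula for $G_i$. In particular, $|F_{i+1}-F_i|\le f(1)/w_1$.

For states $z=(x,y)$ with entries in $[0,1]$, define
$$(Tz)_i=\big((1-y_i)u(F_i(x)),\ (1-x_i)u(G_i(y))\big).$$
The map $T$ preserves $\preceq$ and commutes with shifts and reflections. Its fixed points are the equilibria of (1). If $z\preceq Tz$, then $z\in\mathcal D$, and $\dot x\ge0$, $\dot y\le0$ at $z$.

By Lemma 4 c), we may choose $x^\circ\in(x^\dagger,\bar x)$ with $r_1>1$ on $[x^\circ,\bar x)$. Then $(1-x^\circ)\beta_1^2\le(1-x^\circ)M<1$. Choose $y^\circ\in(0,\bar y)$ so small that
$$x^\circ<(1-x^\circ-y^\circ)f(x^\circ),\qquad(1-x^\circ)(\beta_1^2+\beta_2^2y^\circ)<1 .$$
The uniform state $z^\circ=(x^\circ,y^\circ)$ satisfies $z^\circ\preceq Tz^\circ$. Its iterates increase to a uniform equilibrium between $z^\circ$ and $(\bar x,0)$. Our choices force that equilibrium to be $(\bar x,0)$.

**Step 1: A stationary profile.** Following [13], work on $\mathbb Z$. Let $z^{(0)}$ equal $z^\circ$ for $i\le0$ and $(0,\bar y)$ for $i>0$, and put
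$$z^{(l+1)}=z^{(0)}\sqcup Tz^{(l)}.$$
These profiles lie between $(0,\bar y)$ and $(\bar x,0)$. In the order $\preceq$, they increase with $l$ and decrease with $i$. Let $z=(x,y)$ be their limit.

Far to the left, $z^{(l)}$ agrees with $T^lz^\circ$. Hence $z_i\to(\bar x,0)$ as $i\to-\infty$. Also $z\succeq Tz$, which together with $x_i\le\bar x$ gives $s_i>0$ and
$$F_i\le x_i/s_i,\qquad G_i\ge(1+F_i)L'(y_i)\qquad(i\in\mathbb Z).\tag{14}$$

**Step 2: The resident follows its ironed curve.** Fix a small $\varepsilon>0$. We claim that if $w_2$ and $w_1/w_2$ are large enough, then at every node
$$y_i\le\varepsilon\quad\text{or}\quad F_i\le\psi(y_i)+\varepsilon.\tag{15}$$

Suppose first that a number $t>0$ maximizes $Q-\rho L$ on $(0,t]$. Comparison with points near $0$ gives $\rho\le M$, and comparison with points near $t$ gives $\rho\le r(t)$. Hence $\rho\le\hat r(t)$. By compactness there is an $\varepsilon_1>0$ such that, for $t\in[\varepsilon,\bar y]$ and $\rho\in[1,1+f(1)]$,
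$$\sup_{(0,t]}(Q-\rho L)\le(Q-\rho L)(t)+\varepsilon_1\ \Longrightarrow\ \rho\le\hat r(t)+\varepsilon/2.\tag{16}$$

Take integers $J\ge2g(1)/\varepsilon_1$, $w_2\ge J$ and $w_1\ge2Jw_2f(1)/\varepsilon$. Suppose $y_i>\varepsilon$. Since $y$ is nondecreasing, some $j\in\{i,i+w_2,\dots,i+(J-1)w_2\}$ has $y_{j+w_2}-y_j\le1/J$. Put $\rho=1+F_j$. Since $F$ is nonincreasing along $\mathbb Z$, (14) gives $G_l\ge\rho L'(y_l)$ for all $l\le j$.

Fix $c\in(0,y_j]$. Let $\tilde y=y\vee c$ and $\Delta_l=\tilde y_l-\tilde y_{l-1}$, and let $\tilde v_p$ be the average of $\tilde y$ over $p,\dots,p+w_2-1$. Far to the left $\tilde y_l=c$, and $\Delta_l>0$ only where $\tilde y_l=y_l$. Therefore
$$\rho\big(L(y_j)-L(c)\big)\le\sum_{l\le j}\rho L'(\tilde y_l)\Delta_l\le\sum_{l\le j}G_l(\tilde y)\Delta_l\le\sum_{p\le j}g(\tilde v_p)(\tilde v_p-\tilde v_{p-1}).$$
The first inequality uses the convexity of $L$. The last follows by inserting the window formula for $G_l$ and exchanging the sums.

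The final expression is an upper Riemann sum of mesh at most $1/w_2$. It is therefore at most $Q(\tilde v_j)-Q(c)+g(1)/w_2$. Since $\tilde v_j\le y_j+1/J$, this is at most $Q(y_j)-Q(c)+\varepsilon_1$. By (16),
$$F_j\le\psi(y_j)+\varepsilon/2\le\psi(y_i)+\varepsilon/2.$$
Finally, $F_i-F_j\le Jw_2f(1)/w_1\le\varepsilon/2$. This proves (15).

**Step 3: The profile cannot stall.** Take $\varepsilon\le(1-\bar x)/2$, and put $\kappa=2/(1-\bar x)^2$. If $y_i\le\varepsilon$, then (14) gives $F_i\le L'(x_i)+\kappa\varepsilon$. Otherwise (14), (15) and Lemma 4 a) give $F_i\le\Phi(x_i)+\varepsilon$. In both cases $F_i\le\Phi(x_i)+\kappa\varepsilon$.

Let $x_+=\inf_ix_i$. Using (13) and lower Riemann sums,
$$P(\bar x)-P(x_+)-\frac{f(1)}{w_1}\le\sum_pf(v_p)(v_{p-1}-v_p)=\sum_iF_i\,(x_{i-1}-x_i)\le\Psi(\bar x)-\Psi(x_+)+\kappa\varepsilon .$$
Thus $x_+$ maximizes $P-\Psi$ up to an error $(\kappa+1)\varepsilon$. By Lemma 4 c), $x_+>x^\circ$ if $\varepsilon$ is small enough.

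It follows that $F_i\ge f(x^\circ)>L'(x^\dagger)=M-1$ for all $i$. We also require $\varepsilon<\min\{y^\circ,\ f(x^\circ)-(M-1)\}$. The second alternative in (15) is then impossible, and
$$x_i>x^\circ,\qquad y_i<y^\circ\qquad(i\in\mathbb Z).\tag{17}$$
Fix such an $\varepsilon$ and the corresponding ranges $w_1\ge w_2\ge2$.

**Step 4: A finite seed on a ring.** By (17) there is a $\nu\ge1$ such that $\zeta=z^{(\nu)}$ satisfies both strict inequalities at $i=1$, and hence at all $i\le1$. From then on the maximum with $z^{(0)}$ has no effect, so $z^{(\nu+l)}=T^l\zeta$. In particular $\zeta\preceq T\zeta$.

Let $(\tau z)_i=z_{i-1}$. We have $z^{(\nu)}\succeq\tau z^{(0)}$. If $z^{(\nu+l)}\succeq\tau z^{(l)}$, then
$$z^{(\nu+l+1)}\succeq z^{(\nu)}\sqcup Tz^{(\nu+l)}\succeq\tau z^{(l+1)} .$$
By induction, $T^\nu\zeta\succeq\tau\zeta$.

Put $H=\nu w_1$. The profile $\zeta$ is constant for $i\le-H$ and equals $(0,\bar y)$ for $i>H$. On $\mathbb Z_n$ with $n>8H$, define $\xi_i=\zeta_{|i|-2H}$, where $|i|$ is the distance from $i$ to $0$. Within distance $H$ of any node, $\xi$ coincides with a shift or a reflection of $\zeta$. Hence $(T^l\xi)_i=(T^l\zeta)_{|i|-2H}$ for $l\le\nu$. Since $\zeta$ is monotone in $i$, this gives
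$$\xi\preceq T\xi,\qquad T^\nu\xi\succeq\tau\xi .$$

The trajectory of (1) from $\xi$ therefore increases to an equilibrium $e$, and $e=T^{l\nu}e\succeq\tau^l\xi$ for every $l$. Since $\xi_0\succeq z^\circ$, we get $e\succeq z^\circ$ at every node. Then $e\succeq T^lz^\circ$ for all $l$. As also $e\preceq(\bar x,0)$, we conclude that $e=(\bar x,0)$.

Finally, consider the state that equals $(\bar x,0)$ for $|i|\le3H$ and $(0,\bar y)$ elsewhere. It lies between $\xi$ and $(\bar x,0)$, so its trajectory converges to $(\bar x,0)$. The seed has $6H+1$ nodes, independently of $n$. □

### D. Proof of Proposition 2, statement iii)

Here $\beta_1^2\le M<1$. Repeat Steps 1, 2 and 4 of part C with $x\equiv0$, with the DFE in place of $(\bar x,0)$, and with $z^\circ=(0,y^\circ)$, where $0<y^\circ<\bar y$ and $\beta_1^2+\beta_2^2y^\circ<1$. These steps do not use $M>1$.

Take $\varepsilon<\min\{y^\circ,1-M\}$. Since $F_i=0$ and $\psi\le M-1$, the second alternative in (15) is impossible. Hence $y_i<y^\circ$ for all $i$. This is all that Step 4 needs, because the $x$-components vanish identically. □
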